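\documentclass[a4paper,10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\par\smallskip}

\title{Exact Controllability of Wave Equations with a Slow Inclusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the boundary control of waves in a domain containing an inclusion where the speed is smaller than outside. The known controllability theorems require the opposite ordering of the speeds, which is necessary for inclusions with positive curvature. We show that it is not necessary in general. In every dimension $d\ge2$ and for every ratio of the speeds, we construct a $C^1$-open set of smooth star-shaped slow inclusions for which exact controllability holds, in large time, from the whole outer boundary. These inclusions also satisfy the nontrapping resolvent estimate in $\RR^d$. In a planar domain with positive curvature, and for a control region satisfying the geometric control condition, we prove that a generic smooth simply connected slow inclusion is controllable at all sufficiently small contrasts if and only if it is not convex.
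\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Statement of the problem}

Let $d\ge 2$ and let $\Omega_2\Subset\Omega$ be bounded connected open subsets of $\RR^d$ with $C^\infty$ boundaries, such that $\Omega_1=\Omega\setminus\overline\Omega_2$ is connected. We write $\Sigma=\partial\Omega_2$ for the interface, $n$ for the outward normal of $\Omega_2$ and $n_0$ for that of $\Omega$. The system is
\begin{equation}\label{wave}
\begin{cases}
(\partial_t^2-c_i^2\Delta)u^i=0 & \text{in }(0,T)\times\Omega_i,\quad i=1,2,\\
u^1=u^2,\quad \partial_nu^1=b\,\partial_nu^2 & \text{on }(0,T)\times\Sigma,\\
u^1=0 & \text{on }(0,T)\times\partial\Omega,
\end{cases}
\end{equation}
with data in $H^1_0(\Omega)\times L^2(\Omega)$. Throughout the paper the constants satisfy
\begin{equation}\label{slow}
0<c_2<c_1,\qquad c_2^2/c_1^2\le b\le 1 .
\end{equation}
We then call the inclusion \emph{slow}. The value $b=c_2^2/c_1^2$ gives the equation $\partial_t^2u=\operatorname{div}(c^2\nabla u)$ of Lions \cite{Li} and Gagnon \cite{Ga}. The value $b=1$ gives $\partial_t^2u=c^2\Delta u$. With $b_1=1$ and $b_2=b$, the conserved energy is
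\[
E(u)=\sum_{i=1}^2 b_i\int_{\Omega_i}c_i^{-2}|\partial_tu^i|^2+|\nabla u^i|^2\,dx .
\]

\begin{defn}
Let $\Gamma\subset\partial\Omega$ be open and nonempty. System \eqref{wave} is observable from $\Gamma$ if there are $T,C>0$ such that every solution satisfies
\begin{equation}\label{obs}
E(u)\le C\int_0^T\!\!\int_\Gamma|\partial_{n_0}u^1|^2 .
\end{equation}
\end{defn}

By duality \cite{Li}, this amounts to exact controllability in $L^2(\Omega)\times H^{-1}(\Omega)$ by Dirichlet controls in $L^2((0,T)\times\Gamma)$. We ask whether a slow inclusion can ever be observable.

\subsection{The problematic}

There are good reasons to expect that it cannot. A ray of $\Omega_2$ is totally reflected when the sine of its angle of incidence exceeds $c_2/c_1$. A smooth strictly convex inclusion contains rays that remain almost tangent to $\Sigma$ for arbitrarily long times, and these are not seen from outside. Every smooth inclusion has a strictly convex part. Moreover, when $c_2/c_1$ is small, only almost normal rays get out. Observability then requires a smooth billiard table on which \emph{every} trajectory hits the wall almost perpendicularly.

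Such a table cannot be convex, and this causes a second difficulty. A ray which leaves a non-convex inclusion can come back to it, or glide along it on the outer side. As stressed in \cite{Ga}, it may then interfere with the inner rays, so that finding one escaping branch of each ray does not prove \eqref{obs}. The remedy in \cite{Ga} is to find points of $\Sigma$ at which two of the four half-rays are known to carry no energy. We use this principle only on flat faces at the ends of the inclusion. Elsewhere we rely on a sign which interference cannot change: a slow inclusion always pulls the momentum of the wave inwards.

\subsection{Notations}

We rescale time so that $c_1=1$, and set $N=c_1/c_2>1$, $N_1=1$, $N_2=N$. We often write $D$ for $\Omega_2$. It is \emph{strictly star-shaped} if $(x-x_*)\cdot n>0$ on $\Sigma$ for some point $x_*$. For $x_0\in\RR^d$, let
\[
\Gamma(x_0)=\{x\in\partial\Omega \mid (x-x_0)\cdot n_0(x)>0\}.
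\]
When $\partial\Omega$ has positive curvature, $\Gamma$ satisfies the \emph{geometric control condition} (GCC) of \cite{BLR} if every billiard trajectory of $\Omega$ meets $\Gamma$ within a uniform time. The inclusion plays no role in this condition.

We identify $T^*\Sigma$ with $\{(x,\eta)\in\Sigma\times\RR^d\mid \eta\cdot n(x)=0\}$ and put $k_i=(N_i^2-|\eta|^2)_+^{1/2}$. To a smooth function $a(x,\xi)$ we associate two functions on $T^*\Sigma$,
\[
e_i(a)=\frac{a(x,\eta+k_in)+a(x,\eta-k_in)}2,\qquad
o_i(a)=\frac12\int_{-1}^1 n\cdot\nabla_\xi a(x,\eta+tk_in)\,dt .
\]
Thus $a(x,\eta\pm k_in)=e_i(a)\pm k_io_i(a)$. The total mass of a positive measure $\mu$ is $\|\mu\|$.

\subsection{Strategy of the proof and statement of the main results}

The inclusion is built by induction on the dimension, starting from an interval. It is a very thin needle, ending in a bulb with a flat face, and its cross-sections are dilates of the inclusion obtained in dimension $d-1$. Three mechanisms act together.
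\begin{enumerate}
\item Where the axial momentum changes sign, the wave sees the problem of dimension $d-1$ and is radiated.
\item A ray running from the tip to the bulb is collimated by the needle. It misses the walls of the bulb and hits the flat face almost perpendicularly.
\item Energy cannot remain near one end, because the axial force has a strict sign there.
\end{enumerate}

\begin{thm}\label{main}
Let $d\ge2$ and $0<c_2<c_1$. There is a nonempty set $\mathcal U$ of smooth strictly star-shaped domains of $\RR^d$, invariant under similarities and $C^1$-open among smooth domains, with the following property. Let $\Omega_2\in\mathcal U$, $\Omega\Supset\Omega_2$, and let $b$ satisfy \eqref{slow}. Then \eqref{wave} is observable from $\partial\Omega$. It is also observable from $\Gamma(x_0)$ whenever $\Omega_2\Subset B\Subset\Omega$ for a ball $B$ centred at $x_0$.
\end{thm}

In particular $\mathcal U$ contains real-analytic domains. The same inclusions do not trap waves in free space. Let $\mathbf R(\omega)$ be the outgoing resolvent, at frequency $\omega$, of the operator $-c_i^2\Delta$ on $\RR^d$ with the transmission conditions of \eqref{wave}.

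\begin{thm}\label{scat}
Let $\Omega_2\in\mathcal U$ and assume \eqref{slow}. For every $\chi\in C_c^\infty(\RR^d)$ there is $C$ such that
\begin{equation}\label{res}
\|\chi\mathbf R(\omega)\chi\|_{L^2\to L^2}\le C/\omega\qquad\text{for all large }\omega>0 .
\end{equation}
\end{thm}

By a lemma of Vodev (\cite[Lemma 2.3]{Vo}, see also \cite[Section 3.2]{MS}), \eqref{res} implies that a strip below the real axis contains no resonance with large real part.

The shapes we construct are very special. In the plane and at small contrast, the phenomenon is on the contrary typical.

\begin{thm}\label{generic}
Let $d=2$, let $\Omega$ be convex with a boundary of positive curvature, and let $\Gamma$ satisfy GCC. There is a $C^\infty$-open and dense set of smooth simply connected domains $\Omega_2\Subset\Omega$ for which the following alternative holds.
\begin{enumerate}
\item If $\Omega_2$ is not convex, there is $N_0>1$, depending on $\Omega$, $\Gamma$ and $\Omega_2$, such that \eqref{wave} is observable from $\Gamma$ whenever \eqref{slow} holds and $c_1/c_2<N_0$.
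\item If $\Omega_2$ is convex, \eqref{wave} is not observable for any constants satisfying \eqref{slow}.
\end{enumerate}
\end{thm}

The second assertion is a consequence of \cite{PV}. The first one holds under an explicit condition (G), given in Section \ref{SecGen}. It applies to the regions $\Gamma(x_0)$, $x_0\notin\overline\Omega$, used in \cite{Ga}.

\subsection{State of the art}

Lions \cite[Chapter VI]{Li} proved observability from $\Gamma(x_0)$ when $c_2>c_1$ and $\Omega_2$ is star-shaped with respect to $x_0$. The same ordering of the speeds is assumed in the Carleman estimates of Baudouin, Mercado and Osses \cite{BMO}. Gagnon \cite{Ga} obtained sufficient conditions for partial boundary observation of a convex planar inclusion with $c_2>c_1$. That article is our starting point, and Theorem \ref{generic} reverses both of its standing assumptions on the inclusion. Ervedoza, Imba, Mercado and Osses \cite{EIMO} recently extended the multiplier method to rough coefficients and intersecting interfaces. For an inclusion with constant speeds, their condition again forces $c_2>c_1$.

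For slow inclusions, Maci\`a and Zuazua \cite{MZ} disproved observability by placing Gaussian beams on trapped, totally reflected rays. Filippas proved logarithmic estimates for arbitrary interfaces \cite{Fi1} and constructed whispering gallery modes \cite{Fi2}. We know of no earlier example of a smooth slow inclusion satisfying \eqref{obs} in dimension $d\ge2$.

The situation in scattering theory is parallel. Estimate \eqref{res} was proved for fast obstacles by Cardoso, Popov and Vodev \cite{CPV} in the strictly convex case, and by Moiola and Spence \cite{MS} in the star-shaped case, under the inequalities opposite to \eqref{slow}. For slow obstacles with positive curvature, Popov and Vodev \cite{PV} found resonances converging rapidly to the real axis. The general bound is exponential \cite{Be}.

Our tools have the following origins. The boundary identities for semiclassical measures go back to G\'erard and Leichtnam \cite{GL} and, at an interface, to Miller \cite{Mi}. The sign of the force is the one behind the multiplier identities of \cite{Li,MS}. We recover rays from a measure equation, in the spirit of \cite{BDL}, by Ambrosio's superposition principle \cite{AGS}. Section \ref{SecGen} uses Lazutkin's adiabatic invariant \cite{La}. Collimation by a widening guide is a familiar effect in optics, and so is refractive escape from a deformed cavity \cite{NS}.

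\subsection{Structure of the paper}

Section \ref{SecMes} reduces observability to a statement on measures and decomposes these measures into rays. Section \ref{SecMain} contains the construction and proves Theorems \ref{main} and \ref{scat}. Section \ref{SecGen} proves Theorem \ref{generic}.

\section{The defect measures and the generalized rays}\label{SecMes}

\subsection{Definition of the flows}

We keep only those properties of the defect measures which survive the limits taken later. Below, $\mu_i$ is the density of rays in the medium $i$, $Q_i$ is the pressure they exert on $\Sigma$, and $J$ is the outward energy flux. We allow $d=1$, in which case $\eta=0$.

\begin{defn}
Let $O\supset\overline D$ be open. A \emph{flow in $O$} consists of compactly supported measures $\mu_1,\mu_2\ge0$ on $\RR^{2d}$, and $Q_1,Q_2\ge0$ and $J$ real on $T^*\Sigma$, such that:
\begin{itemize}
\item[(F1)] $\mu_1$ is supported in $\{x\notin D,\ |\xi|=1\}$, $\mu_2$ in $\{x\in\overline D,\ |\xi|=N\}$, $Q_i$ in $\{|\eta|\le N_i\}$ and $J$ in $\{|\eta|\le1\}$;
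\item[(F2)] $k_i|J|\le Q_i$ for $i=1,2$, \ $Q_1\le Q_2$ \ and \ $k_1^2Q_2\le k_2^2Q_1$;
\item[(F3)] for $i=1,2$ and $a\in C_c^\infty(O\times\RR^d)$,
\[
\int\xi\cdot\nabla_xa\,d\mu_i=(-1)^i\Big(\int o_i(a)\,dQ_i+\int e_i(a)\,dJ\Big).
\]
\end{itemize}
A flow in $\RR^d$ is called \emph{trapped}. The domain $D$ is \emph{escaping} (for the ratio $N$) if it has no nonzero trapped flow.
\end{defn}

This definition does not involve $b$, and the escaping property is invariant under similarities. We write $\mu=\mu_1+\mu_2$. Taking $a=m(x)\cdot\xi$, where $m$ is a vector field supported in $O$, we get
\begin{equation}\label{virial}
\int\xi\cdot(\nabla m)\xi\,d\mu_2=\int m\cdot n\,dQ_2,\qquad
\int\xi\cdot(\nabla m)\xi\,d\mu=\int m\cdot n\,d(Q_2-Q_1).
\end{equation}
The first identity gives $\|Q_2\|\le C_DN^2\|\mu_2\|$. By (F1) and (F2) we also have
\begin{equation}\label{Jbound}
|J|\le(N^2-1)^{-1/2}Q_2 .
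\end{equation}
Hence a flow vanishes as soon as $\mu=0$.

\begin{lem}\label{elem}
\begin{enumerate}
\item A trapped flow is supported above the convex hull of $\overline D$.
\item If a relatively open part of $\Sigma$ lies in a supporting hyperplane of $D$, then above this part a trapped flow satisfies $Q_1=Q_2=J=0$ on $\{|\eta|<1\}$.
\item The interval $(-1,1)$ is escaping.
\item For fixed $N$, the escaping property is $C^1$-open among smooth domains.
\end{enumerate}
\end{lem}

\begin{proof}
1. Outside $\overline D$, the measure $\mu_1$ is invariant along straight lines. On a line through a point outside the convex hull, one of the two half-lines misses $\overline D$. Since the support is compact, the claim follows.

2. Let the hyperplane be $\{x_1=0\}$, with $D\subset\{x_1<0\}$, and let $\chi(x)$ be supported near a point of the flat part. By 1, $x_1=0$ on $\supp(\chi\mu_1)$. Then (F3) with $a=\chi x_1\xi_1$ gives $\int\chi\xi_1^2\,d\mu_1=0$, and with $a=\chi\xi_1$ it gives $\int\chi\,dQ_1=0$. We conclude by (F2).

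3. By 2, $Q_1=Q_2=0$. Apply \eqref{virial} with $m=x$.

4. Let $D_j\to D$ in $C^1$ carry trapped flows with $\|\mu\|+\|Q_2\|=1$. By 1 and \eqref{Jbound}, all the measures are bounded and supported in a fixed compact set. The normals converge uniformly, so (F1)--(F3) pass to weak limits. This yields a nonzero trapped flow for $D$.
\end{proof}

\subsection{Microlocal defect measures}

Let $P_i=-h^2\Delta-N_i^2$, and let $H^s_h$ denote the semiclassical Sobolev spaces.

\begin{prop}\label{mes}
Let $h\to0$ along a sequence. Let $u=u_h$ satisfy the interface and boundary conditions of \eqref{wave}, with $\|u\|_{L^2}=1$ and $\|P_iu^i\|_{L^2}=o(h)$. Along a subsequence, the semiclassical measures of $u$ and of its traces define a nonzero flow in $\Omega$, supported above $\overline\Omega$. For an arbitrary smooth $a$, identity (F3) for $i=1$ holds with the additional term
\begin{equation}\label{outer}
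\int_{T^*\partial\Omega}o_0(a)\,dQ_0
\end{equation}
on the right. Here $o_0$ is defined as $o_1$ with the normal $n_0$, and $2Q_0\ge0$ is the semiclassical measure of $h\partial_{n_0}u^1$.
\end{prop}

\begin{proof}
\emph{Traces.} By elliptic regularity, $u^i$ is bounded in $H^2_h(\Omega_i)$. Let $f=u|_\Sigma$ and $g=-ih\partial_nu^1|_\Sigma$. The normal trace of $u^i$ is then $g_i=g/b_i$. Rellich's identity in $\Omega_i$, for a vector field equal to $n$ on $\Sigma$, gives
\[
\|g_i\|^2-\|h\nabla_\Sigma f\|^2+N_i^2\|f\|^2=O(1),\qquad i=1,2,
\]
with norms in $L^2(\Sigma)$. On $\partial\Omega$ the same identity bounds $h\partial_{n_0}u^1$. By subtraction,
\[
(b^{-2}-1)\|g\|^2+(N^2-1)\|f\|^2=O(1).
\]
If $b<1$, this bounds $f$, $g$ and $h\nabla_\Sigma f$.

If $b=1$, it bounds $f$, and $u$ is $H^2$ across $\Sigma$. Use normal coordinates $(x',x_n)$, with $x_n>0$ in $\Omega_1$. Let $w=(1-\chi(hD_{x'}))(\varphi u)$, where $\varphi$ localizes in the chart and $\chi\in C_c^\infty$ equals $1$ on a large ball. The discontinuous potential depends only on $x_n$, so $w$ solves the equation up to $O(h)$ in $L^2$. As $w$ has only large tangential frequencies, pairing with $w$ gives $w=O(h)$ in $H^1_h$, and then in $H^2_h$. Its trace is $O(h^{1/2})$ in $H^1_h$. Hence $h\nabla_\Sigma f$ is bounded, and so is $g$.

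\emph{Measures.} Let $\underline u^i$ be the extension of $u^i$ by zero, and let $\mu_i$ be $b_i$ times its semiclassical measure. The extensions of $u^i$ and of $h\nabla u^i$ are bounded in $H_h^{1/4}$. No mass is therefore lost at $\xi=\infty$, and $\mu\neq0$. By the jump formula and the trace bounds, $P_i\underline u^i=O(h^{1/2})$ in $H_h^{-2}$, so that $|\xi|=N_i$ on $\supp\mu_i$. Likewise, extension by zero commutes with $h\nabla$ up to $O(h^{1/2})$ in $H^{-1}_h$.

Let $\nu_{ff},\nu_{fg},\nu_{gg}$ be the entries of the nonnegative Hermitian measure of $(f,g)$. With $r_i=N_i^2-|\eta|^2$, set
\[
2Q_i=b_i^{-1}\nu_{gg}+b_ir_i\,\nu_{ff},\qquad J=\operatorname{Re}\nu_{fg}.
\]

\emph{The identity.} In normal coordinates and on half-densities, $P_i=(hD_{x_n})^2-\mathcal R_i$, where $\mathcal R_i$ is tangential with principal symbol $r_i$. Let $B=B_0+B_1hD_{x_n}$, where $B_0,B_1$ are tangential with compactly supported symbols $a_0,a_1$. Green's formula and $P_iu^i=o(h)$ give
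\[
\frac{\sqrt{-1}}h\langle[P_i,B]u^i,u^i\rangle=(-1)^i\big(\langle B_0g_i,f\rangle+\langle B_0f,g_i\rangle+\langle B_1g_i,g_i\rangle+\langle B_1\mathcal R_if,f\rangle\big)+o(1).
\]
On the left we eliminate $(hD_{x_n})^2u^i$ by the equation. Multiplying by $b_i/2$ and passing to the limit, we obtain
\[
\int\xi\cdot\nabla_x(a_0+a_1\xi_n)\,d\mu_i=(-1)^i\Big(\int a_1\,dQ_i+\int a_0\,dJ\Big),
\]
where $\xi\cdot\nabla_x$ is still the Euclidean field. Symbols supported in $\{r_i<0\}$ show that $Q_i=J=0$ there, which proves (F1) and $Q_i\ge0$. By the Malgrange division theorem, a smooth $a$ agrees on $\{\xi_n^2=r_i\}$ with some $a_0+a_1\xi_n$. On $\Sigma$ we then have $a_0=e_i(a)$ and $a_1=o_i(a)$ for $r_i\ge0$. The field $\xi\cdot\nabla_x$ is tangent to $\{\xi_n^2=r_i\}$, so (F3) follows. The same computation on $\partial\Omega$, with $f=0$, gives \eqref{outer}.

\emph{The inequalities.} The bound $k_i|J|\le Q_i$ is the Cauchy--Schwarz inequality. By \eqref{slow},
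\[
2(Q_2-Q_1)=(b^{-1}-1)\nu_{gg}+\big(bN^2-1+(1-b)|\eta|^2\big)\nu_{ff}\ge0 .
\]
For $|\eta|<1$ we have $r_1/b\le N^2r_1\le r_2$ and $br_1r_2\le r_1r_2$. Hence $r_1Q_2\le r_2Q_1$.
\end{proof}

\begin{prop}\label{nonobs}
If \eqref{wave} is not observable from $\Gamma$, there is a flow as in Proposition \ref{mes} with $Q_0=0$ above $\Gamma$.
\end{prop}

\begin{proof}
We use the criterion of \cite{RTTT}. Consider a skew-adjoint generator with compact resolvent and an admissible observation operator $\mathcal C$. Observability holds in some time if and only if there is $\epsilon>0$ such that $\|\mathcal Cz\|\ge\epsilon\|z\|$ for every combination $z$ of eigenvectors whose frequencies lie in an interval of length $\epsilon$. In our case admissibility is the usual hidden regularity, proved with a multiplier supported near $\partial\Omega$.

We thus obtain unit vectors $z_j$, with frequencies within $1/j$ of some $\omega_j$, such that $\mathcal Cz_j\to0$. If a subsequence of $\omega_j$ is bounded, there is an eigenfunction with zero Cauchy data on $\Gamma$. By Holmgren's theorem and analyticity it vanishes in $\Omega_1$, and then in $\Omega_2$, which is absurd. So $h=1/|\omega_j|\to0$. The first component of $z_j$, normalized in $L^2$, satisfies the hypotheses of Proposition \ref{mes}, and $h\partial_{n_0}u^1\to0$ in $L^2(\Gamma)$.
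\end{proof}

\begin{prop}\label{reduc}
The observability statements of Theorem \ref{main} and estimate \eqref{res} hold for every escaping $\Omega_2$.
\end{prop}

\begin{proof}
Suppose that observability fails and take the flow of Proposition \ref{nonobs}. It suffices to show that $Q_0=0$, since the flow is then trapped and nonzero. This is clear if $\Gamma=\partial\Omega$. If $\Gamma=\Gamma(x_0)$, let $m=\theta(|x-x_0|)(x-x_0)$, where $\theta$ is nondecreasing and vanishes exactly for $x\in\overline B$. Then
\[
\int\theta\,d\mu_1\le\int\xi\cdot(\nabla m)\xi\,d\mu_1=\int m\cdot n_0\,dQ_0\le0 .
\]
So $\mu_1=0$ near $\partial\Omega$. A field $m$ extending $n_0$ now gives $Q_0=0$.

Suppose that \eqref{res} fails. Let $B$ be a ball centred at $0$ and containing $\overline D\cup\supp\chi$. There are outgoing functions $u_h$ with $\|u_h\|_{L^2(3B)}=1$, such that $P_iu^i_h$ is $o(h)$ and supported in $B$. Let $\psi=0$ on $B$ and $\psi=1$ outside $2B$. Then $\psi u_h$ is the outgoing solution of the free equation with a source which is $O(h)$ and supported in $2\overline B$. By the properties of the free resolvent \cite{Bu}, it is bounded in $L^2_{\rm loc}$, and its measure is carried by the forward half-lines issued from $2\overline B$. In particular $x\cdot\xi>0$ on $\supp\mu$ outside $3B$.

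The proof of Proposition \ref{mes} is local, so (F1)--(F3) hold with $O=\RR^d$. Take $a=\theta(|x|)$, with $\theta$ nonincreasing, compactly supported and equal to $1$ on $3B$. Adding the two identities gives $\int\theta'(|x|)\,x\cdot\xi/|x|\,d\mu=0$. Hence $\mu$ has compact support, and we have found a nonzero trapped flow.
\end{proof}

\subsection{Decomposition of a flow into generalized rays}

Fix a trapped flow. We add a variable $\lambda\in[1,2]$ which records the medium, and we let the jumps of $\xi$ take place continuously. Let $J_\pm$ be the positive and negative parts of $J$. Consider the following measures on $\RR^{2d}\times[1,2]$, each with a velocity.
\begin{itemize}
\item \emph{Flight} ($i=1,2$): $\mu_i\otimes\delta_{\lambda=i}$, with velocity $(\xi,0,0)$.
\item \emph{Reflection} ($i=1,2$): the image of $(Q_i-k_i|J|)\otimes\frac12dt$, $t\in[-1,1]$, under $(x,\eta+tk_in,i)$, with velocity $(0,(-1)^{i+1}n,0)$.
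\item \emph{Exit}: the image of $J_+\otimes dt$, $t\in[0,1]$, under the affine parametrization of the segment from $(x,\eta+k_2n,2)$ to $(x,\eta+k_1n,1)$, with the velocity of this parametrization.
\item \emph{Entry}: the same with $J_-$ and the segment from $(x,\eta-k_1n,1)$ to $(x,\eta-k_2n,2)$.
\end{itemize}
Let $\Lambda$ be the sum of these measures, and $\Lambda'$ the sum without the flights. Let $V\Lambda$ be the sum of the measures multiplied by their velocities. Then $\operatorname{div}(V\Lambda)=0$. Indeed, by (F3), the terms of $\int V\cdot\nabla a\,d\Lambda$ which involve $a(\cdot,\cdot,i)$ add up to $(-1)^i$ times the integral of
\[
o_ik_i|J|+e_iJ-(e_i+k_io_i)J_++(e_i-k_io_i)J_-=0 .
\]

The superposition principle \cite[Theorem 8.2.1]{AGS} applies to a bounded Borel field $V$ and a finite measure $\Lambda\ge0$ with $\operatorname{div}(V\Lambda)=0$. It gives a measure $\Pi$ on the Lipschitz integral curves of $V$ whose marginal at each time is $\Lambda$. By gluing consecutive time intervals, we may take the curves to be defined on $\RR$. After discarding a null set of curves, we call them \emph{rays}.

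\begin{lem}\label{rays}
The rays $t\mapsto(x,\xi,\lambda)$ have the following properties.
\begin{itemize}
\item[(R1)] The point $x$ stays in the convex hull of $\overline D$, and $|\xi|\le N$. If $\lambda=1$, then $x\notin D$ and $|\xi|\le1$. If $\lambda>1$, then $x\in\overline D$.
\item[(R2)] For almost every $t$, $\dot x=\alpha\xi$ and $\dot\xi=\beta n(x)$, with $0\le\alpha\le1$ and $|\beta|\le N$. If $\alpha>0$, then $\lambda\in\{1,2\}$ and $|\xi|=N_\lambda$. One has $\beta\ge0$ if $\lambda=1$, and $\beta\le0$ if $\lambda>1$. Outside $\supp\Lambda'$, in particular for $x\notin\Sigma$, one has $\alpha=1$ and $\beta=\dot\lambda=0$.
\item[(R3)] A ray leaves $\{\lambda=1\}$ only by running through a whole entry segment. This adds $-(k_2-k_1)n$ to $\xi$, and $k_2-k_1\ge N-1$.
\end{itemize}
Moreover, $\alpha\Lambda$ projects onto $\mu$.
\end{lem}

\begin{proof}
Almost every curve stays in $\supp\Lambda$ and spends no time in a given $\Lambda$-null set. So (R1), (R2) and the last assertion follow from the definition of $V$ and Lemma \ref{elem}. On a component of $\{t\mid 1<\lambda<2\}$, the point $(x,\eta)$ is constant and $\xi\cdot n$ does not vanish. The sign of $\xi\cdot n$ tells whether the ray is on the exit or on the entry segment. Thus $\dot\lambda$ is constantly $-1$ or $1$, and the component has length $1$. Finally $k_2-k_1=(N^2-1)/(k_1+k_2)\ge N-1$ for $|\eta|\le1$.
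\end{proof}

The change $(\xi,\eta,J)\mapsto(-\xi,-\eta,-J)$ maps a trapped flow to a trapped flow and reverses the rays.

\section{Construction of an observable slow inclusion}\label{SecMain}

\begin{prop}\label{exist}
For every $N>1$ and $d\ge1$, there is a smooth strictly star-shaped escaping domain in $\RR^d$.
\end{prop}

Let $\mathcal U$ be the set of all such domains. Theorems \ref{main} and \ref{scat} then follow from Lemma \ref{elem} and Proposition \ref{reduc}. The rest of this section proves Proposition \ref{exist}.

The case $d=1$ is in Lemma \ref{elem}. Let $d\ge2$ and assume that $D'=\{\rho<1\}\subset\RR^{d-1}$ is escaping, where $\rho$ is positively homogeneous of degree $1$, and positive and smooth away from $0$. We write $x=(s,x')$, $\xi=(\sigma,\xi')$ and $n=(n_s,n')$. Let $\delta>0$ be small and
\[
R=\delta^{-2}.
\]
The constants below do not depend on $\delta$ or on the flow.

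\step{Step 1: Definition of the inclusion}

Choose a smooth function $v$ on $(1,6R^2)$ as follows.
\begin{itemize}
\item \emph{Tip.} On $(1,2]$, $v$ is a fixed function with $v(1^+)=1/2$ and $v'\ge1$.
\item \emph{First cone.} On $[2,R]$, $v(s)=s$.
\item \emph{Shoulder.} On $[R,16R]$, $v'\ge1/20$ and $v(s)/s$ is nonincreasing.
\item \emph{Second cone.} On $[16R,R^2]$, $v(s)=s/8$.
\item \emph{Flare.} On $[R^2,2R^2]$, $v(s)/s$ is nondecreasing, and $v(2R^2)=R^2$.
\item \emph{Bulb.} On $[2R^2,6R^2)$, $R^2\le v(s)\le s/2$. Moreover $v'\ge0$ for $s\le3R^2$, $v'\le0$ for $s\ge3R^2$, and $v'\le-c<0$ for $s\ge4R^2$.
\end{itemize}
The shoulder is the dilate by $R$ of a fixed graph, obtained by smoothing the segment from $(1,1)$ to $(16,2)$. The flare and the bulb form the dilate by $R^2$ of a fixed graph. At both ends the graph becomes vertical to infinite order, so that $\{1<s<6R^2,\ |t|<v(s)\}$ is a smooth planar domain. We have $s/8\le v\le s$ everywhere, and $v\le s/2$ for $s\ge16R$. Set
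\[
D=\{(s,x')\mid 1<s<6R^2,\ \rho(x')<\delta v(s)\}.
\]
This is a smooth domain, with flat faces at $s=1$ and $s=6R^2$. On the lateral boundary, $n$ is a positive multiple of $(-\delta v',\nabla\rho)$. Hence $x\cdot n$ has the sign of $v-sv'$ there. On $\Sigma$,
\begin{equation}\label{signs}
n_s\le-c\delta\ \text{ if }s\le16R,\qquad n_s\le0\ \text{ if }s\le3R^2,\qquad n_s\ge c\delta\ \text{ if }s\ge4R^2 .
\end{equation}

Let $x_*=(3R^2,0)$. Both terms of $(x-x_*)\cdot n=(s-3R^2)n_s+x'\cdot n'$ are nonnegative. The second is at least $c\delta$ for $2\le s\le5R^2$, and the first is at least $c\delta$ elsewhere. So $D$ is strictly star-shaped.

Consider a trapped flow for $D$. By \eqref{virial} with $m=x-x_*$, and by Lemma \ref{elem},
\begin{equation}\label{apriori}
\|Q_2\|\le C\delta^{-1}\|\mu\|,\qquad |x'|\le C\delta s\ \text{ on the support of the flow}.
\end{equation}
We shall prove that $\mu=0$ if $\delta$ is small.

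\step{Step 2: The turning zone carries almost no mass}

For $0\le l\le\delta^{-1/4}+1$, put $\epsilon_l=\delta^{1/2}+l\delta^{3/4}$ and
\[
U_l=\big\{(x,\xi)\ \big|\ \operatorname{dist}(\log s,[\log3,\log(5R^2)])\le\epsilon_l,\ |\sigma|\le\epsilon_l\big\}.
\]
On these sets $|v'|\le C$. We regard $M=(\delta v)^{-1}\mu+Q_2$ as a measure on $\RR^{2d}$.

\begin{lem}\label{turn}
If $\delta$ is small, then $M(U_l)\le\frac12M(U_{l+1})$ for every trapped flow and every $l\le\delta^{-1/4}$.
\end{lem}

\begin{proof}
Otherwise there are $\delta\to0$, flows and indices $l$ such that $M(U_{l+1})=1$ and $M(U_l)>1/2$. Take $\varphi(\log s,\sigma)$ with values in $[0,1]$, equal to $1$ on $U_l$, supported in $U_{l+1/2}$, and with first derivatives $O(\delta^{-3/4})$. The variable $y=x'/(\delta v(s))$ is bounded by \eqref{apriori}. Given a smooth $a$ on $\RR^{2(d-1)}$, we apply (F3) to $A=\varphi\,a(y,\xi')$. Since $v\le s$,
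\[
\delta v\;\xi\cdot\nabla_xA=\varphi\,\xi'\cdot\nabla_ya+O(\delta^{1/4})\mathbf 1_{U_{l+1}} .
\]

On $\Sigma$ we have $y\in\partial D'$ and $n=(0,\bar n(y))+O(\delta)$, where $\bar n$ is the normal of $D'$. Along a segment $\eta+tk_in$, $|t|\le1$, the component $\sigma$ varies by $O(\delta)$. So $\varphi$ varies by $O(\delta^{1/4})$ on it, and vanishes on it unless $(x,\eta)\in U_{l+1}$. Also $n\cdot\nabla_\xi\varphi=O(\delta^{1/4})$. For $(x,\eta)\in U_{l+1}$, let $\bar\eta$ be the projection of $\eta'$ on $T_y\partial D'$. Then $\eta'=\bar\eta+O(\delta)$ and $|\eta|^2=|\bar\eta|^2+O(\delta)$, so that $k_i(\eta)=k_i(\bar\eta)+O(\delta^{1/2})$. Consequently
\[
e_i(A)=\varphi\,e_i(a)(y,\bar\eta)+O(\delta^{1/4})\mathbf 1_{U_{l+1}},\qquad
o_i(A)=\varphi\,o_i(a)(y,\bar\eta)+O(\delta^{1/4})\mathbf 1_{U_{l+1}},
\]
where $e_i(a)$ and $o_i(a)$ refer to $D'$.

Push $\varphi(\delta v)^{-1}\mu_i$ forward by $(y,\xi')$, and $\varphi Q_i$, $\varphi J$ by $(y,\bar\eta)$. By (F2) and \eqref{Jbound} these measures are bounded, and the errors above have integrals $O(\delta^{1/4})$. The supports lie in a fixed compact set. Weak limits therefore satisfy (F1)--(F3) for $D'$, with $\|\mu\|+\|Q_2\|\ge1/2$. This is impossible, since $D'$ is escaping.
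\end{proof}

We iterate the lemma about $\delta^{-1/4}$ times. Together with \eqref{apriori} and $c\delta\le\delta v\le C\delta^{-3}$, this gives
\begin{equation}\label{small}
(\mu+Q_2)(U_1)\le C\delta^{-4}2^{-\delta^{-1/4}}\|\mu\| .
\end{equation}
A reflection, exit or entry segment which meets $U_0$ has its base point $(x,\eta)$ in $U_1$. Hence $\Lambda(U_0\times[1,2])$ satisfies the same bound.

\step{Step 3: No ray runs from one end to the other}

\begin{lem}\label{cross}
If $\delta$ is small, no ray goes from $s=3$ to $s=5R^2$, or from $s=5R^2$ to $s=3$, while keeping $|\sigma|\ge\frac12\delta^{1/2}$.
\end{lem}

\begin{proof}
By reversal we may assume $\sigma\ge\frac12\delta^{1/2}$. Then $s$ is nondecreasing, and $p=x\cdot\xi$ is positive by \eqref{apriori}. Put $q=\rho(x')/s$ and $L_i=N_i^2|x|^2-p^2$. By (R2),
\begin{equation}\label{Ldot}
\dot L_i=2\alpha p\,(N_i^2-|\xi|^2)-2p\,\beta\,x\cdot n .
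\end{equation}
We shall use the following fact twice.

\smallskip\noindent
$(*)$ \emph{Suppose that on a time interval $s\ge s_0$, $p>0$, $|\xi|\le N_i$ and $L_i\le C\delta^4s_0^2$. Then $\xi=N_ix/|x|+O(\delta^2)$, and $q$ varies by $O(\delta^2)$.}
\smallskip

Indeed, the radial component of $\xi$ is $(N_i^2-L_i/|x|^2)^{1/2}$, and the orthogonal component has length at most $L_i^{1/2}/|x|$. So $x/|x|$ has speed at most $C\alpha\delta^2s_0|x|^{-2}$, while $|x|$ increases at a rate at least $\alpha/2$. Integration gives $(*)$. It remains valid if the motion is continued along a straight half-line with $|\xi|=N_i$, because $L_i$ is constant there.

\smallskip
\emph{The ray reaches $\sigma>1$ at a point where $s\le16R$.} On the first cone $x\cdot n=0$. By \eqref{Ldot}, $L_1$ is nonincreasing there, and so $L_1\le10$.

Suppose first that $\lambda>1$ whenever $R/2\le s\le R$. On this part of the ray, $\dot L_1=-(N^2-1)\frac{d}{dt}|x|^2$. At $s=R$ we get $p^2/|x|^2\ge1+(N^2-1)/2$, and thus $\sigma=p/|x|+O(\delta)>1$.

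Otherwise $\lambda=1$ at some time when $R/2\le s\le R$. At that time $q\ge\delta$, since $x\notin D$. As long as $\lambda=1$ and $q>\delta/2$, the ray can touch $\Sigma$ only for $s<16R$, where $x\cdot n\ge0$. Since $\beta\ge0$, the bound $L_1\le10$ persists. By $(*)$ with $s_0=R/2$ and continuity, we have
\[
q\ge\delta-O(\delta^2),\qquad \sigma\ge1-O(\delta^2)
\]
for as long as $\lambda=1$. If this lasted until $s=16R$, the ray would continue along a half-line with $q>\delta/2$ and never meet $\overline D$ again, contrary to (R1). So the ray enters $D$ at a point with $s<16R$. By (R3) and \eqref{signs}, this increases $\sigma$ by at least $c(N-1)\delta$. For small $\delta$ we again obtain $\sigma>1$.

\smallskip
\emph{The ray is then confined and collimated.} When $\sigma>1$ we have $\lambda>1$, hence $\beta\le0$, hence $\dot\sigma=\beta n_s\ge0$ for $s\le3R^2$. So $\sigma>1$ and $\lambda>1$ persist up to $s=2R^2$. At $s=16R$ we have $L_2\le N^2|x|^2\le CR^2$. On the second cone and on the flare, $x\cdot n\le0$. By \eqref{Ldot}, the bound $L_2\le CR^2=C\delta^4R^4$ therefore holds up to $s=2R^2$.

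At $s=R^2$ we have $q\le\delta/8$. By $(*)$ with $s_0=R^2$,
\[
q\le\delta/8+O(\delta^2)<\delta/6,\qquad|\xi'|=O(\delta)
\]
up to $s=2R^2$, and on the straight line which continues the ray from there. In the bulb $v(s)/s\ge1/6$. The ray thus follows this line to an interior point of the face $s=6R^2$, where its tangential momentum is $O(\delta)$. By Lemma \ref{elem}, $\Lambda'$ vanishes near this point of phase space. By (R2) the ray goes straight through the face and leaves the convex hull of $\overline D$. This contradicts (R1).
\end{proof}

\step{Step 4: The mass away from the ends}

Let $Z=\{3\le s\le5R^2\}$ and $Z_0=Z\cap\{|\sigma|\le\frac12\delta^{1/2}\}$. Set $\ell=\delta^{1/2}/(2N)$ and $S=10R^2\delta^{-1/2}$. Follow a ray on $[0,T]$, with $T$ a multiple of $\ell$, and cut $[0,T]$ into cells of length $\ell$. Mark the cells in which the ray visits $Z_0$. By (R2), the ray is in $U_0$ during the whole of a marked cell.

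Consider a maximal subinterval of $[0,T]$ on which the ray is in $Z\setminus Z_0$. There $s$ is monotone and $|\dot s|\ge\frac12\alpha\delta^{1/2}$, so the integral of $\alpha$ over this interval is at most $S$. If the interval reaches neither $0$ nor $T$, then the ray is in $Z_0$ at one of its endpoints, by Lemma \ref{cross}. Among the intervals having an endpoint in a given marked cell, at most two are not contained in it. Therefore
\[
\int_0^T\alpha\mathbf 1_Z\,dt\le2S+\frac{2S+\ell}{\ell}\int_0^T\mathbf 1_{U_0}\,dt .
\]
We integrate with respect to $\Pi$, divide by $T$ and let $T\to\infty$. With Step 2 this gives
\begin{equation}\label{middle}
\mu(Z)\le C\delta^{-5}\Lambda(U_0\times[1,2])\le C\delta^{-9}2^{-\delta^{-1/4}}\|\mu\| .
\end{equation}

\step{Step 5: The mass at the ends}

Let $x_-=(-K/\delta,0)$ and $x_+=(KR^2/\delta,0)$, with $K$ a large constant. By \eqref{signs}, $(x-x_-)\cdot n\le0$ on $\Sigma\cap\{s\le4\}$, and $(x-x_+)\cdot n\le0$ on $\Sigma\cap\{s\ge4R^2\}$. Let $\chi_-(s)\ge0$ equal $1$ for $s\le3$ and $0$ for $s\ge4$. Let $\chi_+(s)\ge0$ equal $0$ for $s\le4R^2$ and $1$ for $s\ge5R^2$, with $|\chi_+'|\le CR^{-2}$. Apply \eqref{virial} to $m=\chi_\pm(s)(x-x_\pm)$. Since $Q_2\ge Q_1$,
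\[
\int\chi_\pm|\xi|^2\,d\mu\le-\int\chi_\pm'\,\sigma\,\xi\cdot(x-x_\pm)\,d\mu\le C\delta^{-1}\mu(Z).
\]
With \eqref{middle} we find $\|\mu\|\le C\delta^{-10}2^{-\delta^{-1/4}}\|\mu\|$. For small $\delta$ this forces $\mu=0$. So $D$ is escaping, and Proposition \ref{exist} is proved. \qed

\section{Generic non-convex planar inclusions are observable at small contrast}\label{SecGen}

Let $\Omega$ and $\Gamma$ be as in Theorem \ref{generic}, and let $\kappa$ be the curvature of $\Sigma$, counted positively on convex parts. A \emph{link} is a piece of billiard trajectory of $\Omega$, of positive length, which avoids $\Gamma$ and is tangent to $\Sigma$ at both ends. It ignores the inclusion and may cross it. Let $\mathcal B\subset\Sigma$ be the set of ends of links. Our condition is
\begin{itemize}
\item[(G)] the zeros of $\kappa$ are simple, $\mathcal B$ is finite, and $\kappa$ is nonzero and injective on $\mathcal B$.
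\end{itemize}
Under (G) and GCC there are finitely many links.

\begin{lem}\label{dense}
Condition (G) holds on an open and dense set of smooth simply connected domains $D\Subset\Omega$.
\end{lem}

\begin{proof}
Let $\Phi$ be the billiard map on the oriented lines meeting $\Omega$, and let $\mathcal T(s)$ be the tangent line of $\Sigma$ at the point of parameter $s$. By GCC and compactness, the number $k$ of reflections of a link is bounded, locally uniformly in $D$. Links are those solutions of
\[
\Phi^k(\pm\mathcal T(s))=\pm\mathcal T(s')\qquad(s\ne s'\text{ if }k=0)
\]
whose reflection points avoid $\Gamma$, which is a closed condition. The tangent line is a submersive function of the $1$-jet of the curve. By the multijet transversality theorem \cite{GG}, for a residual set of curves the zeros of $\kappa$ are simple and all solutions with $s\ne s'$ are transversal intersections. For $k=0$, Rolle's theorem then excludes solutions near the diagonal.

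Consider a link with $k\ge1$ and $s=s'$. Equal signs would give a periodic trajectory avoiding $\Gamma$. So the signs are opposite, and $\pm\mathcal T(s)$ is fixed by the involution $-\Phi^k$. This involution reverses the area form. Its fixed set is thus a curve, along which its differential has eigenvalues $1$ and $-1$. The intersection is transversal unless the derivative of $\pm\mathcal T$ is zero or an eigenvector. This derivative is $\kappa$ times the infinitesimal rotation of the line about the point of contact, and its direction determines that point. The exceptional $2$-jets therefore have codimension two, and generic curves avoid them.

For a dense set of curves the links are thus transversal, hence finite in number, and $\kappa\ne0$ on $\mathcal B$. Under a small perturbation, each link has at most one continuation and no other link appears. A small perturbation preserving the points of $\mathcal B$ and their tangents does not change the links. We choose it so that $\kappa$ is injective on $\mathcal B$ and $\kappa'\ne0$ there. Then $\kappa$ is injective near $\mathcal B$, and (G) holds for all nearby curves.
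\end{proof}

We now prove the first assertion of Theorem \ref{generic} for a non-convex $D$ satisfying (G). Suppose that observability fails for a sequence of ratios with $\varepsilon=N^2-1\to0$. Take the flows of Proposition \ref{nonobs}, normalized by $\|\mu\|=1$. The measures $Q_0,Q_1,Q_2$ are bounded, and $|J|$ has mass $O(\varepsilon^{-1/2})$. We extract weak limits $\mu_i^\infty$, $Q_i^\infty$, and put $\mu^\infty=\mu_1^\infty+\mu_2^\infty$ and $F=Q_2^\infty-Q_1^\infty\ge0$.

Let $\mathcal G$ be the set of unit tangent vectors of $\Sigma$. Near one of its two components, $s(x)$ denotes the arclength of the projection of $x$ on $\Sigma$, increasing in the direction of motion. We extend $n$ by $n(x)=n(s(x))$.

\step{Step 1: The limit measure glides along convex arcs}

For $|\eta|\le1$ we have $k_2^2-k_1^2=\varepsilon$. Hence (F2) gives $Q_2-Q_1\le\varepsilon k_2^{-2}Q_2$ there, and $F$ is carried by $\mathcal G$. We also have $e_2(a)-e_1(a)=O(\varepsilon)$ on $\supp J$. Adding the two identities (F3) and passing to the limit, we get
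\begin{equation}\label{limit}
\int\xi\cdot\nabla_xa\,d\mu^\infty=\int_{\mathcal G}n\cdot\nabla_\xi a\,dF+\int o_0(a)\,dQ_0^\infty ,
\end{equation}
with $Q_0^\infty=0$ above $\Gamma$. At transversal points of $\partial\Omega$, this says that the incident and reflected fluxes both equal $Q_0^\infty/(2|\xi\cdot n_0|)$. So $\mu^\infty$ is invariant along billiard trajectories until they meet $\mathcal G$, and vanishes on those which first meet $\Gamma$. By GCC, $\mu^\infty$ is supported in the union of $\mathcal G$, of the links, and of the unit tangent vectors of $\partial\Omega$.

In phase space the links meet $\mathcal G$ only above $\mathcal B$. Fix a component of $\Sigma\setminus\mathcal B$ and an orientation. Test \eqref{limit} with $\chi(s)$ and with $\chi(s)\,\xi\cdot n$, cut off near the corresponding part of $\mathcal G$. On this part we obtain
\[
\mu^\infty=w\,ds,\qquad F=\kappa w\,ds
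\]
with a constant $w\ge0$. The same computation on $\partial\Omega$ shows that its tangent vectors carry no mass, since $Q_0^\infty$ vanishes above $\Gamma$. As $F\ge0$, we have $w=0$ on each arc where $\kappa$ takes a negative value. By (G), $\kappa>0$ on the closure of the other arcs.

Some constant $w$ is positive. Otherwise $\mu^\infty$ involves only finitely many directions $\xi$, and $F$ is a finite sum of atoms. Test \eqref{limit} with $\chi(x)\psi(\xi)$, where $\psi$ vanishes at these directions and has arbitrary gradients there. This gives $F=0$. Then $\mu^\infty$ is invariant across $\mathcal G$ as well, and vanishes by GCC. But its mass is $1$.

Fix an orientation and an arc with $w>0$. Let $\mathcal A$ be the component of $\{\kappa>0\}$ containing this arc, and $\mathcal G_{\mathcal A}$ the corresponding part of $\mathcal G$. Since $D$ is not convex, $\mathcal A$ is a proper open arc, and $w=0$ near its two ends.

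\step{Step 2: The outer wave does not glide along $\mathcal A$}

Let $\theta$ be odd, bounded and nondecreasing, with $\theta'(0)=1$. Let $\chi(x)\ge0$ be supported near a compact subarc of $\mathcal A$, and put $a=\chi(x)\,r\,\theta(\xi\cdot n/r)$. Then $e_1(a)=0$, and (F3) gives in the limit
\[
\int\chi\,\theta'(\xi\cdot n/r)\;\xi\cdot(\nabla n)\xi\,d\mu_1^\infty+\int o_1(a)\,dQ_1^\infty=O(r).
\]
Both integrands are nonnegative, and on $\mathcal G$ they equal $\chi\kappa$ and $\chi$. Letting $r\to0$, we obtain
\begin{equation}\label{nocreep}
\mu_1^\infty(\mathcal G_{\mathcal A})=Q_1^\infty(\mathcal G_{\mathcal A})=0 .
\end{equation}

\step{Step 3: The adiabatic invariant}

For $(x,\xi)$ near $\mathcal G_{\mathcal A}$, let $x^*$ be the nearby point of $\mathcal A$ with tangent $\xi/|\xi|$, and set
\[
\zeta(x,\xi)=2\kappa(x^*)^{1/3}(x^*-x)\cdot n(x^*),\qquad z_c(s)=\kappa(s)^{-2/3}.
\]
Clearly $\xi\cdot\nabla_x\zeta=0$. Let $\varrho(\phi)$ be the radius of curvature as a function of the tangent angle. If $x\in\mathcal A$ has tangent angle $\phi$ and $\xi$ has angle $\phi+\vartheta$, then
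\begin{equation}\label{laz}
\zeta=2\varrho(\phi+\vartheta)^{-1/3}\int_0^\vartheta\varrho(\phi+t)\sin(\vartheta-t)\,dt=z_c\vartheta^2+O(\vartheta^4),
\end{equation}
because the cubic terms cancel. For $x\in\overline D$ it follows that $\zeta\ge c(\vartheta^2+\operatorname{dist}(x,\Sigma))$. So $\zeta=O(\varepsilon)$ confines the points of $\supp\mu_2$ to an $O(\varepsilon^{1/2})$-neighbourhood of $\mathcal G_{\mathcal A}$.

Let $\pi$ be a vague limit on $\mathcal A\times\RR$ of the images of $\mu_2$, restricted to a neighbourhood of $\mathcal G_{\mathcal A}$, under $(s,\zeta/\varepsilon)$. On $T^*\Sigma$, near $\mathcal G_{\mathcal A}$, put $z=z_ck_2^2/\varepsilon$. The critical angle corresponds to $z=z_c$.

For $\varphi\in C_c^\infty(\mathcal A\times\RR)$, let $a_2=\varphi(s,\zeta/\varepsilon)$, cut off near $\mathcal G_{\mathcal A}$. Using \eqref{laz} with $\sin\vartheta=\pm k_2/N$, we find
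\[
e_2(a_2)=\varphi(s,z)+O(\varepsilon),\qquad o_2(a_2)=O(\varepsilon^{1/2}).
\]
Moreover $o_2(a_2\,\xi\cdot n)=e_2(a_2)$ and $e_2(a_2\,\xi\cdot n)=k_2^2o_2(a_2)=O(\varepsilon^{3/2})$. Applying (F3) to $a_2$ and to $a_2\,\xi\cdot n$, we obtain
\begin{equation}\label{two}
\int\partial_s\varphi\,d\pi=\lim\int\varphi(s,z)\,dJ,\qquad
\int\kappa\varphi\,d\pi=\lim\int\varphi(s,z)\,dQ_2 .
\end{equation}
We draw three consequences.

\smallskip
(a) \emph{The measure $\pi$ is supported in $\{z\le z_c(s)\}$, and its projection on $\mathcal A\setminus\mathcal B$ is $w\,ds$.} For $z>z_c$, (F2) reads $(1-z_c/z)Q_2\le Q_1$. Fix $r>0$ and a compact subarc. By \eqref{nocreep}, the $Q_2$-mass of $\{z\ge(1+r)z_c,\ k_2\le r'\}$ above this subarc tends to $0$ when $\varepsilon\to0$ and then $r'\to0$. The second identity in \eqref{two} gives the support property. It also shows that $\kappa\pi$ projects onto the restriction of $Q_2^\infty$ to $\mathcal G_{\mathcal A}$. By \eqref{nocreep}, this restriction equals that of $F$.

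\smallskip
(b) \emph{One has $\partial_s\pi=0$ in $\{z<z_c(s)\}$.} Indeed, $J$ is carried by $\{|\eta|\le1\}=\{z\ge z_c\}$.

\smallskip
(c) \emph{One has $\partial_s\pi=0$ above $\mathcal A\setminus\mathcal B$.} Let $\varphi$ be supported there, and put $a_1=\varphi(s,z_c(s)+\zeta/\varepsilon)\,\psi(x,\xi)$. The fixed cutoff $\psi$ equals $1$ near the relevant part of $\mathcal G_{\mathcal A}$, and its support meets $\supp\mu^\infty$ only in $\mathcal G_{\mathcal A}$. By \eqref{laz} with $\sin\vartheta=\pm k_1$, we have $e_1(a_1)=\varphi(s,z)+O(\varepsilon)$ and $o_1(a_1)=O(\varepsilon^{1/2})$ for $|\eta|\le1$. Since $\xi\cdot\nabla_x\zeta=0$, the function $\xi\cdot\nabla_xa_1$ is uniformly bounded. It is supported in a fixed compact set which is $\mu_1^\infty$-null by \eqref{nocreep}. So (F3) for $i=1$ gives $\int\varphi(s,z)\,dJ\to0$, and we conclude by \eqref{two}.

\step{Step 4: End of the proof}

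By (a), there is $(s_0,z_0)\in\supp\pi$ with $s_0\notin\mathcal B$. Let $I$ be the maximal interval containing $s_0$ such that $I\times\{z_0\}\subset\supp\pi$. By (c), $I$ is not a point. It is compact in $\mathcal A$, because $w=0$ near the ends of $\mathcal A$. If $s$ is an endpoint of $I$, then $\partial_s\pi$ does not vanish near $(s,z_0)$. By (a), (b) and (c), this requires $s\in\mathcal B$ and $z_c(s)=z_0$. Thus $\kappa$ takes the same value at two distinct points of $\mathcal B$, contrary to (G). The first assertion of Theorem \ref{generic} follows.

If $D$ is convex and satisfies (G), then $\kappa>0$. By \cite{PV} a sequence of resonances converges to the real axis, so \eqref{res} fails by Vodev's lemma. The proof of Proposition \ref{reduc} then yields functions $u_h$ whose measure is a nonzero trapped flow. By Lemma \ref{elem} it is supported above $\overline D$. Let $\chi\in C_c^\infty(\Omega)$ equal $1$ near $\overline D$. Then $he^{it/h}\chi u_h$ has energy bounded from below, vanishes near $\partial\Omega$, and solves \eqref{wave} up to a source which tends to $0$ in $L^2$. By Duhamel's formula and hidden regularity, \eqref{obs} fails for every $T$. With Lemma \ref{dense}, this proves Theorem \ref{generic}. \qed

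\section{Conclusion}

No ratio of the speeds rules out exact controllability by itself, even for analytic star-shaped interfaces. Our arguments use compactness, so they give neither the control time nor the thinness required of the needle. At large contrast and for convex $\Omega$, Theorem \ref{main} uses the whole outer boundary. With a region $\Gamma(x_0)$, $x_0\notin\overline\Omega$, radiated rays may return to the inclusion, and we have not treated this case. We also do not know whether one smooth inclusion can be observable for all contrasts at once, or what replaces the alternative of Theorem \ref{generic} in higher dimension.

\end{document}
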